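# A Maximum Principle in the State Variable for Distributed-Order Fractional Systems with Unbounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study free-endpoint distributed-order optimal control problems with a closed, possibly unbounded control set and data of linear growth in the control. When the orders of differentiation accumulate at one and carry no mass there, we prove that optimal pairs satisfy, besides Pontryagin's conditions, a global maximality condition in the *state*. This condition can fail for every other distribution of orders, in particular for each single order in $(0,1]$. Suppose also that the distribution vanishes to at most finite order at one and that large controls can move the state in every direction. We then prove that the two maximality conditions characterize first-order optimality under all variations of small support and small mass that keep the state bounded. For variational problems with integrand bounded above, the new condition also gives the exact relaxed functional along bounded sequences. The converse results rest on representing the memory as an average of nested random resets.

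**Keywords:** distributed-order fractional calculus; Pontryagin maximum principle; unbounded controls; needle-like variations; relaxation

## 1. Introduction

Caputo [1] proposed averaging fractional derivatives over their order. The resulting operators describe processes without a single time scale, such as retarding subdiffusion [2] and ultraslow diffusion [3]. Applications are surveyed in [4].

Optimality conditions for these operators go back to the Euler–Lagrange equation of Almeida and Morgado [5] and the weak maximum principle of Ndaïrou and Torres [6]. In [7], the latter authors stated a Pontryagin principle for controls in a closed set, a counterpart of the single-order results [8,9]. Their argument replaces the distributed operator by a derivative of one order $\bar\alpha$, given by the mean value theorem. That order depends on the time and on the function, and we do not use it. It does raise a basic question. Can a distribution of orders impose conditions that no single order imposes, and what is then the complete first-order condition?

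We address this question for free-endpoint problems with linear growth in the control. They include control-affine systems with a fuel cost, or with no cost on the control. Suppose that the orders accumulate at one and carry no mass there. The impulse response is then unbounded but slowly varying. Thus a tall needle of small mass can carry the state along a long trajectory of an ordinary differential system, and it leaves behind an impulse directed along the *chord* of that trajectory. This leads to the condition
$$
\lambda(t)\cdot x^*(t)=\max_{z\in\mathbb R^n}\{\lambda(t)\cdot z+S_t(x^*(t),z)\},
$$
where $\lambda$ is the adjoint variable and $S_t$ is defined from the behavior of the data for large controls, without reference to the orders. The condition is void when the control set or the data are bounded, as in [7]. Our results are as follows.

- The condition is necessary (Theorem 1). For smooth control-affine systems with unconstrained, cost-free controls, it makes $\lambda(t)$ a supporting covector of the whole orbit of the control fields (Corollary 1).
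- For every other distribution of orders, some global maximizer violates it (Theorem 2).
- If the distribution vanishes to at most finite order at one and the system is fully actuated by large controls, no first-order condition is missing for variations that keep the state bounded (Theorem 3).
- For the same distributions, and for variational integrands that are bounded above, it determines the relaxed functional along bounded sequences (Theorem 4).

The closest earlier work concerns ordinary differential equations with unbounded controls. Resolving a jump by an auxiliary differential system is the idea of graph completion [10]. Dykhta [11] strengthened Pontryagin's principle by a variational maximum condition for impulsive processes, and Aronna, Motta and Rampazzo [12] obtained conditions involving iterated Lie brackets. Theorem 2 shows that our condition does not hold in that setting. For single fractional orders, second-order conditions are available; see, e.g., [13]. Schönberger [14] relaxed linear-growth functionals of the Riesz fractional gradient whose integrands do not depend on the state. Our proofs borrow Poissonian resetting [15] and a correlation bound of the type in [16].

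Section 2 describes the kernel of the operator. Section 3 contains the sensitivity analysis and the four theorems. An example is worked out in Section 4, and Section 5 lists what remains open.

## 2. Preliminaries

Let $\mu$ be a finite positive measure on $[0,1]$ with $\mu((0,1])>0$. The case $\mu(d\alpha)=\psi(\alpha)d\alpha$ is that of [7]. We write
$$
{}^C\mathbb D^\mu_{a^+}=\int {}^CD^\alpha_{a^+}\,\mu(d\alpha),\qquad \Phi(s)=\int s^\alpha\mu(d\alpha),\qquad h(s)=\frac{\Phi(s)}s,\qquad \kappa(t)=\int_{[0,1)}\frac{t^{-\alpha}\,\mu(d\alpha)}{\Gamma(1-\alpha)}.
$$
Functions are extended by zero outside their domain, and $*$ denotes convolution. Two conditions on $\mu$ will appear:

- **(D1)** $1\in\operatorname{supp}\mu$ and $\mu(\{1\})=0$.
- **(D2)** There are $c,N_0>0$ with $\mu([1-\delta,1])\ge c\delta^{N_0}$ for $0<\delta<1$.

Both hold if $\psi$ is continuous with $\psi(1)>0$, or if $\psi$ is a nonzero polynomial.

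**Lemma 1** (The kernel).

(i) *There is a positive measure $\rho$ on $[0,\infty)$ with $1/\Phi(s)=\int(s+r)^{-1}\rho(dr)$. The function $k(t)=\int e^{-rt}\rho(dr)$, $t>0$, is positive, continuous, nonincreasing and locally integrable. It satisfies $k(0^+)=1/\mu(\{1\})$ and $\mu(\{1\})k+\kappa*k=1$. We put $K(t)=\int_0^tk$.*

(ii) *Under (D1), as $\theta\to0$, we have $k(\theta)\to\infty$, $K(\theta)\sim\theta k(\theta)$, and $k(c\theta)\sim k(\theta)$ for every $c>0$.*

(iii) *Under (D1) and (D2), the numbers $a_j=h(2^j)\rho((2^j,2^{j+1}])$ satisfy $\sum_{j\ge0}a_j^2<\infty$.*

**Proof.** (i) The function $\Phi$ is a complete Bernstein function, so $1/\Phi$ is a Stieltjes function [17, Theorem 7.3]. Its constant term vanishes because $\Phi(\infty)=\infty$. The Laplace transform of $k$ is $1/\Phi$, and that of $\kappa$ is $h-\mu(\{1\})$. The remaining claims follow.

(ii) We have $h(s)\to0$ as $s\to\infty$. Moreover,
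$$
\nu(s):=-\frac{sh'(s)}{h(s)}=\frac1{\Phi(s)}\int(1-\alpha)s^\alpha\mu(d\alpha)\longrightarrow0,
$$
so $h$ varies slowly. Karamata's Tauberian theorem and the monotone density theorem [18, Section 1.7] give $K(\theta)\sim\theta/h(1/\theta)$ and $k(\theta)\sim1/h(1/\theta)$.

(iii) Differentiating $1/h(s)=\int s(s+r)^{-1}\rho(dr)$ gives
$$
\frac{\nu(s)}{h(s)}=\int\frac{sr}{(s+r)^2}\rho(dr)\ge\frac29\rho((s,2s]).
$$
Hence $a_j\le\frac92\nu(2^j)$. The function $y\mapsto\log h(e^y)$ is convex, so $y\nu(e^y)\le\log h(1)-\log h(e^y)$. By (D2), $h(e^y)\ge ce^{-1}y^{-N_0}$ for $y>1$. Therefore $a_j=O(\log j/j)$. ∎

For bounded $v$, we understand ${}^C\mathbb D^\mu_{a^+}x=v$, $x(a)=x_a$, as $x=x_a+k*v$. By Lemma 1, this is equivalent to the integrated equation $\mu(\{1\})(x-x_a)+\kappa*(x-x_a)=\int_a^tv$.

**Lemma 2** (Grönwall inequality). *Let $\phi\ge0$ be bounded on $[a,b]$. If $\phi\le\phi_0+Ck*\phi$, then $\|\phi\|_q\le C'\|\phi_0\|_q$ for $q=1,\infty$, with $C'$ independent of $\phi$ and $\phi_0$. Also, for every $\theta>0$,*
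$$
\|k*\phi\|_\infty\le K(\theta)\|\phi\|_\infty+k(\theta)\|\phi\|_1. \tag{1}
$$

**Proof.** Use Young's inequality with the weight $e^{-st}$, where $\Phi(s)\ge2C$. For (1), split the convolution at $\theta$. ∎

The same weight gives existence and uniqueness for equations that are globally Lipschitz in the state.

## 3. Main Results

Let $\Omega\subset\mathbb R^m$ be closed and nonempty. We consider the problem
$$
\begin{gathered}
J[x,u]=\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^C\mathbb D^\mu_{a^+}x(t)=f(t,x(t),u(t)),\qquad x(a)=x_a\in\mathbb R^n,\\
u\in L^\infty,\qquad u(t)\in\Omega.
\end{gathered}\tag{2}
$$
A pair $(x,u)$ satisfying the constraints, with $x$ continuous, is *admissible*. Put $F=(f,L)$. We assume throughout:

- **(A1)** $F$ and $F_x$ are continuous. For each $R$, $|F|+|F_x|\le C_R(1+|u|)$ when $|x|\le R$ and $u\in\Omega$.
- **(A2)** There is a continuous $F^\infty=(f^\infty,L^\infty)$, positively homogeneous of degree one in its last argument, such that $F-F^\infty=o(|u|)$ as $|u|\to\infty$ in $\Omega$, uniformly for bounded $(t,x)$.

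Let $\Omega^\infty$ be the cone of limits of $\pi_i\omega_i$ with $\omega_i\in\Omega$ and $\pi_i\downarrow0$. For $w\in\Omega^\infty$, the map $F^\infty(t,\cdot,w)$ is $C_R|w|$-Lipschitz on $|x|\le R$. To *cut off* the data outside a ball means to multiply $F$ and $F^\infty$ by a smooth compactly supported function of $x$ that equals one on that ball.

The Hamiltonian is $H(t,x,u,p)=L(t,x,u)+p\cdot f(t,x,u)$. The *adjoint variable* of an admissible pair $(x,u)$ is the continuous solution of
$$
\lambda(t)=\int_t^bk(s-t)H_x(s,x(s),u(s),\lambda(s))\,ds. \tag{3}
$$
By Lemma 1, this is the adjoint system $\mathbb D^\mu_{b^-}\lambda=H_x$ with the transversality condition $\mathbb I^{1-\mu}_{b^-}\lambda(b)=0$ of [7].

**Definition 1.** Let $(x^*,u^*)$ be admissible, with value $J^*$, and put $d(u)=\int_{\{u\ne u^*\}}(1+|u|)\,dt$. The pair is:

- an *$L^1$-local maximizer* if, for each $R$, we have $J[x,u]\le J^*$ whenever $\|x\|_\infty\le R$ and $\|u-u^*\|_1$ is small enough;
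- a *Pontryagin maximizer* (cf. [19]) if the same holds with $\|u\|_\infty\le R$ in place of $\|x\|_\infty\le R$;
- *stationary* if, for all $R,\varepsilon>0$, we have $J[x,u]\le J^*+\varepsilon d(u)$ whenever $\|x\|_\infty\le R$ and $d(u)$ is small enough.

Global maximizers are $L^1$-local maximizers, and these are stationary.

**Definition 2.** Fix $t$. The *excursions* at time $t$ are the triples $(y,z,c)$, with start $y$, end $z$ and reward $c$, obtained by finitely many of the following operations.

- *Arc.* If $w\in\Omega^\infty$ and $\zeta'=f^\infty(t,\zeta,w)$ on $[0,1]$, form $\big(\zeta(0),\zeta(1),\int_0^1L^\infty(t,\zeta,w)\,ds\big)$.
- *Concatenation.* From $(y,z,c)$ and $(z,z',c')$, form $(y,z',c+c')$.
- *Contraction.* From $(y,z,c)$ and $0<\eta\le1$, form $(y,y+\eta(z-y),\eta c)$.

The operations used, with their parameters $w$ and $\eta$, make up the *scheme* of the excursion. Let $S_t(y,z)\in[-\infty,\infty]$ be the supremum of the rewards of excursions from $y$ to $z$, and put
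$$
P(t,y)=\{p\in\mathbb R^n:\ S_t(y,z)+p\cdot(z-y)\le0\ \text{ for all }z\}.
$$

Clearly $S_t(y,y)\ge0$. Where it is finite, $\Sigma=S_t$ satisfies
$$
\Sigma(y,z')\ge\Sigma(y,z)+\Sigma(z,z'),\qquad \Sigma(y,y+\eta(z-y))\ge\eta\,\Sigma(y,z)\quad(0<\eta\le1). \tag{4}
$$

### 3.1. Sensitivity Analysis

The first two lemmas hold for every $\mu$.

**Lemma 3** (Continuity). *Let $(x^*,u^*)$ be admissible, with adjoint $\lambda$. Let $u_j$ be $\Omega$-valued, bounded in $L^\infty$, and convergent to $u^*$ in $L^1$. Then $u_j$ has a trajectory $x_j$ for large $j$. The trajectories and their adjoints converge uniformly to $x^*$ and $\lambda$.*

**Proof.** Cut off the data outside $|x|\le\|x^*\|_\infty+1$. The functions $\phi_j=|f(\cdot,x^*,u_j)-f(\cdot,x^*,u^*)|$ are bounded and tend to zero in $L^1$, and
$$
|x_j-x^*|\le k*\phi_j+Ck*|x_j-x^*|.
$$
By Lemma 2, $x_j\to x^*$ uniformly, so the cut-off is eventually inactive. The adjoint equations are linear, with bounded coefficients that converge in $L^1$. The same argument applies to them with time reversed. ∎

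**Lemma 4** (First variation). *Let $(\tilde x,\tilde u)$ be admissible, with adjoint $\tilde\lambda$. Let $x=x_a+k*(f(\cdot,x,\tilde u)+e)$ with $e\in L^\infty$. As $\|e\|_1\to0$,*
$$
\|x-\tilde x-k*e\|_\infty\to0,\qquad \int_a^bL(t,x,\tilde u)\,dt-J[\tilde x,\tilde u]=\int_a^b\tilde\lambda\cdot e\,dt+o(\|e\|_1),
$$
*uniformly for $\tilde u,\tilde x,x$ in bounded subsets of $L^\infty$.*

**Proof.** Put $\Delta=x-\tilde x$. Then $|\Delta-k*e|\le Ck*|\Delta|$. Lemma 2 gives $\|\Delta\|_1\le C\|e\|_1$, and (1) gives the first claim.

By (3) and Fubini's theorem, the remainder in the second claim is
$$
\int_a^b\big[H(t,x,\tilde u,\tilde\lambda)-H(t,\tilde x,\tilde u,\tilde\lambda)-H_x(t,\tilde x,\tilde u,\tilde\lambda)\cdot\Delta\big]dt.
$$
The adjoint is bounded by Lemma 2. Given $\varepsilon$, choose $\eta$ so that the integrand is at most $\varepsilon|\Delta|$ in modulus outside $G=\{|\Delta|>\eta\}$. On $G$ it is at most $C|\Delta|$. Since $|G|\to0$ and $k$ is nonincreasing,
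$$
\int_G|\Delta|\le K(|G|)\big(\|e\|_1+C\|\Delta\|_1\big)=o(\|e\|_1).\qquad∎
$$

Suppose that $u$ stays bounded and differs from $u^*$ on a set $D$ with $|D|\to0$. Lemmas 3 and 4, with $e=f(\cdot,x,u)-f(\cdot,x,u^*)$, give
$$
J[x,u]-J^*=\int_D\big[H(t,x^*,u,\lambda)-H(t,x^*,u^*,\lambda)\big]dt+o(|D|). \tag{5}
$$

We now construct the needles that realize an excursion.

**Lemma 5** (Tall needles). *Assume (D1). To each scheme one can attach a constant $A$ and step functions $w_\theta:[0,\theta]\to\Omega^\infty$, $0<\theta\le1$, such that*
$$
k(\theta)\|w_\theta\|_1\le A,\qquad \|k*|w_\theta|\|_\infty\le A,
$$
*and the following holds. Let $(y,z,c)$ be an excursion at time $\tau$ with this scheme, whose arcs lie in an open ball $B$. Let the data be cut off outside a ball containing $B$. Suppose that, along a sequence $\theta\to0$, continuous functions $X_\theta$ satisfy*
$$
X_\theta=y+k*f^\infty(\tau,X_\theta,w_\theta)+o(1)\quad\text{uniformly on }[0,\theta].
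$$
*Then, eventually, $X_\theta\in B$ wherever $w_\theta\ne0$, and*
$$
k(\theta)\int_0^\theta F^\infty(\tau,X_\theta,w_\theta)\,ds\longrightarrow(z-y,c).
$$

**Proof.** We use induction on the scheme.

For an arc $\zeta$ with control $w$, take $w_\theta=w/K(\theta)$ and $A=|w|$. The probability densities $\theta k(\theta s)/K(\theta)$ on $(0,1)$ converge pointwise to $1$ by Lemma 1, and hence in $L^1$. Thus $\zeta_\theta(s)=X_\theta(\theta s)$ satisfies
$$
\zeta_\theta(s)=y+\int_0^sf^\infty(\tau,\zeta_\theta,w)\,ds'+o(1).
$$
The classical Grönwall inequality gives $\zeta_\theta\to\zeta$ uniformly. The claims follow because $\theta k(\theta)\sim K(\theta)$.

For a concatenation through $z_1$, place the needles $w^1_{\theta/3}$ and $w^2_{\theta/3}$ on the first and last thirds of $[0,\theta]$, and take $A=A_1+A_2$. If $s'$ lies in the first third and $s$ in the last, then $k(s-s')/k(\theta/3)\to1$ uniformly. The first needle therefore contributes $z_1-y+o(1)$ to the convolution on the last third. So the induction hypothesis applies there with starting point $z_1$. Add the two limits and use $k(\theta/3)\sim k(\theta)$.

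For a contraction by $\eta$, use the previous needle $w_{\theta'}$, where $\theta'\le\theta$ is chosen with $k(\theta')=k(\theta)/\eta$. This is possible because $k(0^+)=\infty$. The limit is multiplied by $\eta$. ∎

### 3.2. The Maximum Principle in the State Variable

**Theorem 1** (Maximum principle for (2)). *Let $(x^*,u^*)$ be stationary, for instance optimal, and let $\lambda$ solve the adjoint equation (3). Then the following hold:*

- *for every $\mu$, the maximality condition in the control,*
$$
H(t,x^*(t),u^*(t),\lambda(t))=\max_{\omega\in\Omega}H(t,x^*(t),\omega,\lambda(t))\quad\text{for a.e. }t; \tag{6}
$$
- *under (D1), the maximality condition in the state,*
$$
\lambda(t)\cdot x^*(t)=\max_{z\in\mathbb R^n}\{\lambda(t)\cdot z+S_t(x^*(t),z)\}\quad\text{for all }t\in[a,b]. \tag{7}
$$

*Equivalently, (7) says that $\lambda(t)\in P(t,x^*(t))$.*

**Proof.** Replace $u^*$ by $\omega$ on $[\tau,\tau+\theta]$, where $\tau$ is a Lebesgue point of $H(\cdot,x^*,u^*,\lambda)$. Then (5) gives (6).

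For (7), fix $\tau$ and an excursion $(y,z,c)$ at time $\tau$ with $y=x^*(\tau)$. Let its arcs lie in the open ball $B$ of radius $R_0$ about the origin. Choose $C_0$ with $|f^\infty(t,\cdot,w)|\le C_0|w|$ on $B$ for all $t$ and $w$. Cut off the data outside the ball of radius
$$
R=R_0+\|x^*\|_\infty+C_0A+2.
$$
Translate $w_\theta$ to an interval of length $\theta$ in $[a,b]$ containing $\tau$. Solve
$$
x_\theta=x_a+k*\big(f(\cdot,x_\theta,u^*)+e_\theta\big),\qquad e_\theta=f^\infty(\cdot,x_\theta,w_\theta),
$$
and put $J_\theta=\int_a^b[L(t,x_\theta,u^*)+L^\infty(t,x_\theta,w_\theta)]\,dt$.

The $x_\theta$ are uniformly bounded, and $\|e_\theta\|_1=O(1/k(\theta))$. By Lemma 4, $x_\theta=x^*+k*e_\theta+o(1)$. On the needle, replacing $t$ by $\tau$ changes $F^\infty$ by $o(1)|w_\theta|$, so Lemma 5 applies. It gives $|e_\theta|\le C_0|w_\theta|$, and hence $\|x_\theta\|_\infty\le R-1$, for small $\theta$. Together with Lemma 4, it also gives
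$$
k(\theta)(J_\theta-J^*)\longrightarrow c+\lambda(\tau)\cdot(z-y). \tag{8}
$$

For fixed $\theta$, we now approximate by admissible pairs, using the usual chattering construction [20]. Choose step functions $\omega_i\in\Omega$ and $\pi_i\in[0,1]$ such that $\pi_i\to0$ and $\pi_i\omega_i\to w_\theta$ uniformly, with $\pi_i=0$ where $w_\theta=0$. By (A2), uniformly in $(t,x)$,
$$
(1-\pi_i)F(t,x,u^*)+\pi_iF(t,x,\omega_i)\longrightarrow F(t,x,u^*)+F^\infty(t,x,w_\theta). \tag{9}
$$
Fix $i$. Take sets whose indicators converge weakly-$*$ to $\pi_i$, and use the control $\omega_i$ on these sets and $u^*$ elsewhere. The trajectories are bounded and equicontinuous. By uniqueness, they converge uniformly to the solution with the averaged data on the left of (9), and the values of $J$ converge as well. Moreover, $\limsup d(u)\le\int\pi_i(1+|\omega_i|)$.

Letting $i\to\infty$ and using Lemma 2, we obtain admissible pairs with
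$$
\|x\|_\infty\le R,\qquad J[x,u]\to J_\theta,\qquad\limsup d(u)\le\|w_\theta\|_1\le A/k(\theta).
$$
Given $\varepsilon>0$, stationarity yields $J_\theta-J^*\le\varepsilon A/k(\theta)$ for small $\theta$. By (8), $c+\lambda(\tau)\cdot(z-y)\le0$. ∎

**Corollary 1** (Maximum over the orbit). *Assume (D1). Let $f=f_0(t,x)+\sum u_ig_i(x)$ with smooth $g_i$, and let $\Omega=\mathbb R^m$ and $L^\infty=0$. Denote by $O(y)$ the orbit of $y$ under the ordinary flows of the $g_i$. Every stationary pair satisfies*
$$
\lambda(t)\cdot x^*(t)=\max_{z\in O(x^*(t))}\lambda(t)\cdot z\quad\text{for all }t.
$$
*In particular, $\lambda\cdot X(x^*)=0$ and $\lambda\cdot DX(x^*)X(x^*)\le0$ for every $X$ in the Lie algebra generated by the $g_i$.*

**Proof.** We have $S_t(y,z)\ge0$ for $z\in O(y)$. By the orbit theorem [21], the integral curve of $X$ through $x^*(t)$ stays in the orbit. Differentiate once and twice along it. ∎

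**Theorem 2** (Sharpness). *If $\mu$ does not satisfy (D1), there is a problem (2), satisfying (A1) and (A2), with a global maximizer that violates (7) at every $t<b$.*

**Proof.** In both cases below, $f=u$ and $x_a=0$. The pair $x^*=u^*=0$ has $J^*=0$ and $\lambda=0$. It suffices to show that $J\le0$ and to find an excursion from $0$ with positive reward.

Suppose $\mu(\{1\})>0$, so that $k(0^+)<\infty$. Take $n=m=1$, $\Omega=[0,\infty)$ and $L=(b-t)xu-Cx^2$. With $V(t)=\int_a^tu$, we have $k(b-a)V\le x\le k(0^+)V$. Hence
$$
J\le\Big(\tfrac12k(0^+)-Ck(b-a)^2\Big)\int_a^bV^2\,dt\le0
$$
for large $C$. The arc $\zeta(s)=s$ has reward $(b-t)/2$.

Suppose instead that $\alpha^*=\max\operatorname{supp}\mu<1$. Take $\Omega=\mathbb R^2=\mathbb C$ and
$$
L=-e^{-2t}\operatorname{Re}(e^{i\varphi}x\bar u),\qquad\varphi=\frac\pi2(1-\alpha^*).
$$
Let $\hat v$ be the Fourier transform of $v=e^{-t}u$. Plancherel's theorem gives
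$$
J=-\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\frac{e^{i\varphi}}{\Phi(1+i\xi)}\,|\hat v(\xi)|^2d\xi\le0,
$$
because $|\arg\Phi(1+i\xi)|\le\pi\alpha^*/2$. A clockwise triangle from $0$ to $0$ has reward $2e^{-2t}\sin\varphi$ times its area. ∎

### 3.3. Completeness of the Two Maximality Conditions

An arbitrary control may concentrate on many scales at once and need not resemble the needles of Lemma 5. To handle it, we compare the memory with a simpler model.

A *reset structure* on an interval $I$ consists of weights $\rho_1,\dots,\rho_q>0$ and finite partitions $\Pi_1,\dots,\Pi_q$ of $I$ into left-closed intervals, each refining the preceding one. Its *response* to $v$ is
$$
Z(t)=\sum_{l=1}^q\rho_l\int_{t_l}^tv(s)\,ds,
$$
where $t_l$ is the left endpoint of the cell of $\Pi_l$ containing $t$. We write $|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^n$.

**Lemma 6** (Reset inequality). *Let $\Sigma:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy (4) and $\Sigma(z,z')\ge-M|z-z'|_1$. Suppose $\Sigma(y,z)+p\cdot(z-y)\le0$ for all $z$. Let $Z$ be a response to $v\in L^\infty(I)$, and put $\zeta=y+Z$. If $g\in L^1(I)$ and*
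$$
g(t)\le\liminf_{s\downarrow0}s^{-1}\Sigma\big(\zeta(t),\zeta(t)+sv(t)\big)\quad\text{a.e.},
$$
*then $\int_I(g+p\cdot v)\,dt\le0$.*

**Proof.** Put $\sigma_l=\rho_1+\dots+\rho_l$. For a cell $B$, let $\zeta_B$ be the value of $\zeta$ at its left endpoint, and let $v_B=\int_Bv$. We claim that
$$
\sigma_l\int_Bg\le\Sigma(\zeta_B,\zeta_B+\sigma_lv_B)\qquad(B\in\Pi_l). \tag{10}
$$

On $B\in\Pi_q$ we have $\zeta'=\sigma_qv$. By (4) and the lower bound on $\Sigma$, the function $t\mapsto\Sigma(\zeta_B,\zeta(t))$ is Lipschitz and starts from a nonnegative value. Its derivative is at least $\sigma_qg$ almost everywhere. This proves (10) for $l=q$.

Now let $B\in\Pi_{l-1}$ split into consecutive cells $B_1,B_2,\dots$ of $\Pi_l$. Then $\zeta_{B_1}=\zeta_B$ and $\zeta_{B_{i+1}}=\zeta_{B_i}+\sigma_{l-1}v_{B_i}$. Contracting (10) by $\sigma_{l-1}/\sigma_l$ gives
$$
\sigma_{l-1}\int_{B_i}g\le\Sigma(\zeta_{B_i},\zeta_{B_i}+\sigma_{l-1}v_{B_i}).
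$$
Summing and using the first inequality of (4) gives (10) for $B$.

Finally, $\zeta_B=y$ for $B\in\Pi_1$. So $\int_Bg\le-p\cdot v_B$ on these cells, and we sum. ∎

**Lemma 7** (Random resets). *Assume (D1) and (D2). For all $R,\eta>0$ there is $\delta>0$ with the following property. Let $I\subset[a,b]$ be a closed interval, and let $v\in L^\infty(I)$ satisfy $\|v\|_1\le\delta$ and $|k*v|\le R$ on $I$. Then there is a random reset structure on $I$ such that*
$$
\mathbb E\,|Z(t)-(k*v)(t)|^2\le\eta\quad\text{for every }t\in I.
$$

**Proof.** We have $\int_{-\infty}^tv=\kappa*(k*v)(t)$, and $\kappa$ is nonincreasing on $(0,\infty)$. Hence, for $t\in I$,
$$
\Big|\int_{t-\theta}^tv\Big|\le2R\int_0^\theta\kappa\le2eR\,h(1/\theta). \tag{11}
$$

Take a Poisson point process of unit intensity on $\mathbb R\times(0,\infty)$. Its points have a time and a height. Fix $t\in I$, and let $Y_r$ be the integral of $v$ from the last time before $t$ that carries a point of height at most $r$, up to $t$. The length of this time interval is $T/r$, with $T$ a standard exponential variable. Since $h(r/T)\le\max(1,T)h(r)$, (11) gives
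$$
\mathbb EY_r=\int_{-\infty}^te^{-r(t-s)}v(s)\,ds,\qquad\mathbb E|Y_r|^2\le CR^2h(r)^2. \tag{12}
$$

Let $r\le r'$. The heights $(0,r']$ contain $\lfloor r'/r\rfloor$ disjoint strips of width $r$, the first being $(0,r]$. These strips are independent and enter $Y_{r'}$ symmetrically. The conditional expectations of $Y_{r'}-\mathbb EY_{r'}$ given the individual strips thus have equal norms, and they are projections onto mutually orthogonal subspaces. The variable $Y_r$ depends only on the first strip. Bessel's inequality and (12) give
$$
\big|\mathbb E\,(Y_r-\mathbb EY_r)\cdot(Y_{r'}-\mathbb EY_{r'})\big|\le CR^2\sqrt{r/r'}\;h(r)h(r'). \tag{13}
$$

Fix $j_0$. Approximate the restriction of $\rho$ to $(2^{j_0},\infty)$ by a finite sum of point masses $\rho_l$ at $r_1<\dots<r_q$. To do so, discard the dyadic intervals $(2^j,2^{j+1}]$ with large $j$, and discretize $\rho$ inside each remaining one, preserving its mass. The corresponding kernels approximate $\int_{(2^{j_0},\infty)}e^{-rt}\rho(dr)$ arbitrarily well in $L^1$.

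Let $\Pi_l$ cut $I$ at the times of the points of height at most $r_l$. Then $Z(t)=\sum\rho_lY_{r_l}$. Since $v$ is bounded, we can arrange that
$$
|\mathbb EZ(t)-(k*v)(t)|\le\rho([0,2^{j_0}])\,\delta+\delta\quad\text{on }I.
$$
By (13) and the monotonicity of $h$,
$$
\mathbb E|Z(t)-\mathbb EZ(t)|^2\le CR^2\sum_{i,j\ge j_0}2^{-|i-j|/2}a_ia_j\le C'R^2\sum_{j\ge j_0}a_j^2.
$$
Using Lemma 1(iii), choose first $j_0$ large and then $\delta$ small. ∎

The converse requires full actuation by large controls:

- **(A3)** For every $(t,x)$, the convex cone generated by $f^\infty(t,x,\Omega^\infty)$ is $\mathbb R^n$.

This holds, for example, if $f=f_0(t,x)+G(t,x)u$ with $G$ onto and $\Omega=\mathbb R^m$.

**Lemma 8** (Large controls). *Assume (D1), (D2) and (A3). For all $R,\varepsilon>0$ there are $N,\delta>0$ with the following property. Let $I=[\tau,\tau']\subset[a,b]$ have length at most $\delta$, and let $p\in P(\tau,y)$ with $|y|,|p|\le R$. Let $x$ be continuous on $I$ with $|x|\le R$. Let $u$ be bounded, measurable and $\Omega$-valued, with $|u|\ge N$ on a measurable set $E\subset I$. Put $v=1_Ef(\cdot,x,u)$. If*
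$$
\int_E|u|\,dt\le\delta\qquad\text{and}\qquad|x-y-k*v|\le\delta\ \text{ on }I,
$$
*then $\int_EH(t,x,u,p)\,dt\le\varepsilon\int_E|u|\,dt$.*

**Proof.** *Step 1: a lower bound for $S_t$.* Fix $(t_0,z_0)$. By (A3), there are finitely many $w_i\in\Omega^\infty$ and continuous functions $0\le s_i(\xi)\le C|\xi|$ such that $\sum s_i(\xi)f^\infty(t_0,z_0,w_i)=\xi$ for all $\xi$.

For $(t,z)$ near $(t_0,z_0)$ and small $\xi$, concatenate the arcs with controls $s_i(\xi)w_i$, starting from $z$. The endpoint is $z+\xi+e(\xi)$, where $e$ is continuous and $|e(\xi)|\le|\xi|/2$. By Brouwer's theorem, each nearby $z'$ is such an endpoint with $|\xi|\le2|z'-z|$. The reward is at least $-C|z'-z|$.

Put $Q=[-R-2,R+2]^n$. Compactness and subdivision of segments give $M\ge R$ with
$$
S_t(z,z')\ge-M|z-z'|_1\qquad(z,z'\in Q,\ t\in[a,b]).
$$
As $p\in P(\tau,y)$, concatenating with an excursion from $y$ shows that $S_\tau$ is finite on $Q\times Q$.

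*Step 2: extension to $\mathbb R^n$.* Let $T$ be the coordinatewise projection onto $Q$, and let $W(z)=|z-Tz|_1$. Define
$$
\Sigma(z,z')=S_\tau(Tz,Tz')-M\big(W(z')-W(z)\big).
$$
This function equals $S_\tau$ on $Q\times Q$. It satisfies the first inequality of (4) and $\Sigma(z,z')\ge-M|z-z'|_1$. Since $|p|\le M$, it also satisfies $\Sigma(y,z)+p\cdot(z-y)\le0$.

For the second inequality of (4), put $z_\eta=(1-\eta)z+\eta z'$. In one dimension both $W+T$ and $W-T$ are convex. Summing over coordinates gives
$$
|Tz_\eta-(1-\eta)Tz-\eta Tz'|_1\le(1-\eta)W(z)+\eta W(z')-W(z_\eta).
$$
Contract $S_\tau(Tz,Tz')$ by $\eta$ and concatenate to $Tz_\eta$, using Step 1. This yields $\Sigma(z,z_\eta)\ge\eta\Sigma(z,z')$.

*Step 3: averaging.* Fix $\eta>0$. As $|u|\to\infty$ in $\Omega$, the distance from $u/|u|$ to $\Omega^\infty$ tends to zero. By (A2), there are therefore $N\ge1$ and $\delta_1\le1$ with this property: if $u\in\Omega$ and $|u|\ge N$, then some $w\in\Omega^\infty$ satisfies
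$$
|F(t,x,u)-F^\infty(\tau,\zeta,w)|\le\eta|u| \tag{14}
$$
whenever $|x|\le R$, $|t-\tau|\le\delta_1$ and $|x-\zeta|\le\delta_1$.

Take $\delta\le\delta_1/2$. We have $\|v\|_1\le C\delta$ and $|k*v|\le2R+1$ on $I$. For small $\delta$, Lemma 7 provides a random $\zeta=y+Z$ such that, for each $t$, the event $G_t=\{|\zeta(t)-x(t)|\le\delta_1\}$ has probability at least $1-\eta$. Define
$$
g(t)=\begin{cases}0&\text{if }t\notin E,\\ L(t,x,u)-(1+M\sqrt n)\eta|u|&\text{if }t\in E\text{ and }G_t\text{ occurs},\\ -M|v|_1&\text{otherwise.}\end{cases}
$$
This function satisfies the hypothesis of Lemma 6. In the first and third cases, this follows from the lower bound on $\Sigma$. In the second case, $\zeta(t)$ is interior to $Q$. Follow the arc with control $sw$ from $\zeta(t)$, correct its endpoint to $\zeta(t)+sv(t)$ by Step 1, and use (14).

Hence $\int_I(g+p\cdot v)\le0$ almost surely. For $t\in E$ we have $|\mathbb Eg(t)-L(t,x,u)|\le C\eta|u|$, where $C$ depends only on $R$ and the data. Take expectations and choose $\eta=\varepsilon/C$. ∎

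**Theorem 3** (Completeness). *Assume (D1), (D2) and (A3), and let $(x^*,u^*)$ be admissible.*

(i) *The pair is stationary if and only if it satisfies (6) and (7).*

(ii) *Suppose that the pair is a Pontryagin maximizer and that, for some $\gamma>0$, it satisfies (7) with $L+\gamma|u|$ in place of $L$. Then it is an $L^1$-local maximizer.*

Thus, in passing from bounded to unbounded variations, (7) is necessary and its strict form is sufficient.

**Proof.** Necessity in (i) is Theorem 1. Assume (7) for $L+\gamma|u|$, with $\gamma\ge0$. This change of $L$ does not affect $\lambda$.

Fix $\varepsilon>0$ and $R>\|x^*\|_\infty+\|\lambda\|_\infty$. Take $N$ and $\delta$ from Lemma 8 for $L+\gamma|u|$, and increase $N$ so that $N>2\|u^*\|_\infty+1/\varepsilon$. Consider any sequence of admissible pairs with $\|x\|_\infty\le R$ and $\|u-u^*\|_1\to0$. Put
$$
E=\{|u|\ge N\},\qquad U=\int_E|u|\,dt,\qquad v=1_Ef(\cdot,x,u).
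$$
Then $U\le2\|u-u^*\|_1\to0$ and $|E|\le\varepsilon U$.

Let $\tilde u$ equal $u^*$ on $E$ and $u$ elsewhere. By Lemma 3, its trajectory $\tilde x$ and its adjoint converge uniformly to $x^*$ and $\lambda$. Apply Lemma 4 at $(\tilde x,\tilde u)$ with $e=v-1_Ef(\cdot,x,u^*)$. Using (1), we obtain $x=x^*+k*v+o(1)$ uniformly, and
$$
J[x,u]-J[\tilde x,\tilde u]\le\int_EH(t,x,u,\lambda)\,dt+C\varepsilon U+o(U).
$$
Here $C$ does not depend on $\varepsilon$ or $N$.

Fix $\ell=(b-a)/q\le\delta/2$ so small that, on intervals of length $2\ell$, the oscillations of $x^*$ and $\lambda$ are at most $\delta/2$ and $\varepsilon$, respectively. Put $\tau_0=a$ and $\tau_q=b$. For $0<i<q$, choose $\tau_i\in(a+i\ell,a+(i+1)\ell)$ with
$$
(k*|v|)(\tau_i)\le K(b-a)\|v\|_1/\ell=o(1).
$$
Since $k$ is nonincreasing, eventually
$$
|x-x^*(\tau_i)-k*(1_{I_i}v)|\le\delta\quad\text{on }I_i=[\tau_i,\tau_{i+1}].
$$
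Apply Lemma 8 on each $I_i$, with $y=x^*(\tau_i)$ and $p=\lambda(\tau_i)$, and sum. Eventually,
$$
J[x,u]-J[\tilde x,\tilde u]\le(C\varepsilon-\gamma)U. \tag{15}
$$

For (ii), take $\varepsilon<\gamma/C$. The controls $\tilde u$ are bounded by $N$ and converge to $u^*$ in $L^1$. Hence, eventually, $J[x,u]\le J[\tilde x,\tilde u]\le J^*$.

For (i), take $\gamma=0$ and let $d(u)\to0$. By (5) and (6), $J[\tilde x,\tilde u]\le J^*+o(d(u))$. Since $U\le d(u)$ and $\varepsilon$ is arbitrary, (15) proves stationarity. ∎

### 3.4. Relaxation of Distributed-Order Variational Problems

For $f=u$, problem (2) concerns functionals of the type introduced in [5]. The concave envelope of $L$ in $u$ is a minimum over all covectors $p$. The relaxed integrand is obtained by keeping only the covectors allowed by (7).

**Theorem 4** (Relaxation). *Assume (D1) and (D2). Let $f=u$ and $\Omega=\mathbb R^n$, and let $L$ be bounded above. Put*
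$$
\overline L(t,y,u)=\min_{p\in P(t,y)}\ \sup_{\omega\in\mathbb R^n}\{L(t,y,\omega)+p\cdot(\omega-u)\}.
$$
*For every admissible pair $(x,u)$,*
$$
\sup\Big\{\limsup_{j\to\infty}J[x_j,u_j]\Big\}=\int_a^b\overline L(t,x,u)\,dt.
$$
*The supremum is over admissible sequences with $x_j\to x$ in $L^1$ and $\sup_j(\|x_j\|_\infty+\|u_j\|_1)<\infty$.*

**Proof.** *Step 1: duality.* Here each scheme defines, for all $(t,y)$, an excursion $(y,y+\xi,c(t,y))$, with $\xi$ fixed and $c\le0$ continuous. A *recipe* consists of finitely many weights $\vartheta_i\ge0$ of sum one, vectors $\omega_i$, numbers $\beta_l>0$ and schemes with data $(\xi_l,c_l)$, subject to
$$
\sum\vartheta_i\omega_i+\sum\beta_l\xi_l=0.
$$
Its value is the continuous function
$$
\phi(t,y,u)=\sum\vartheta_iL(t,y,u+\omega_i)+\sum\beta_lc_l(t,y).
$$
Let $G$ be the supremum of all such values. Then $L\le G\le\sup L$, and mixing recipes shows that $G$ is concave in $u$.

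Fix $(t,y)$. If $p\in P(t,y)$, each value is at most $\sup_\omega\{L(\omega)+p\cdot(\omega-u)\}$. Conversely, let $-p$ be a supergradient of $G$ at $u$. Then this supremum is at most $G(u)$. Also $G(u+\beta\xi)\ge L(u)+\beta c$ for every scheme and every $\beta>0$, which forces $c+p\cdot\xi\le0$. So $p\in P(t,y)$, and $\overline L=G$. In particular, $\overline L$ is lower semicontinuous.

*Step 2: upper bound.* We localize in the spirit of [22]. Pass to a subsequence along which $J[x_j,u_j]$ tends to its upper limit. Put $\ell_j=\|x_j-x\|_1^{1/2}+1/j$ and $I_j=[\tau,\tau+\ell_j]$. The following functions of $\tau\in[a,b-\ell_j]$ tend to zero in $L^1$:
$$
|x_j(\tau)-x(\tau)|,\qquad\frac1{\ell_j}\int_{I_j}|x_j-x|,\qquad\int_{I_j}|u_j|,\qquad\frac1{\ell_j}\Big|\int_{I_j}(u_j-u)\Big|,
$$
$$
\int_a^\tau[k(\tau-s)-k(\tau+\ell_j-s)]\,|u_j(s)|\,ds.
$$
For the fourth, use $\int_a^t(u_j-u)=\kappa*(x_j-x)$. The norm of the fifth is at most $K(\ell_j)\|u_j\|_1$. Along a further subsequence, all five tend to zero almost everywhere.

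Fix such a $\tau$ that is also a Lebesgue point of $u$, and put $y=x(\tau)$. Let $p$ attain the minimum defining $\overline L(\tau,y,u(\tau))$, and put $H_0=\sup_\omega H(\tau,y,\omega,p)$. Given $\varepsilon$, take $N\ge|H_0|/\varepsilon$ as in Lemma 8, and let $E_j=I_j\cap\{|u_j|\ge N\}$.

The first and fifth limits show that $x_j-y-k*(1_{E_j}u_j)\to0$ uniformly on $I_j$. So Lemma 8 applies on $E_j$. On the rest of $I_j$,
$$
H(t,x_j,u_j,p)\le H_0+o(1)+C|x_j-y|.
$$
Since $|H_0||E_j|\le\varepsilon\int_{I_j}|u_j|$, we obtain
$$
\limsup_j\frac1{\ell_j}\int_{I_j}\big[L(t,x_j,u_j)-2\varepsilon|u_j|\big]dt\le H_0-p\cdot u(\tau)=\overline L(\tau,y,u(\tau)).
$$
The integrands are bounded above. Integrating in $\tau$ and using Fatou's lemma gives
$$
\limsup J[x_j,u_j]\le\int_a^b\overline L(t,x,u)\,dt+2\varepsilon\sup_j\|u_j\|_1.
$$

*Step 3: lower bound.* By Step 1, $\overline L$ is the supremum of countably many recipe values. Use monotone convergence and approximate measurable sets by unions of intervals. This gives a finite partition of $[a,b]$ into intervals, each carrying one recipe, such that
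$$
\int_a^b\phi(t,x,u)\,dt\ge\int_a^b\overline L(t,x,u)\,dt-\varepsilon.
$$
Divide each interval into $j$ equal cells. On a cell of length $\ell$, let $\omega^j$ take the value $\omega_i$ on a subinterval of length $\vartheta_i\ell$. At equally spaced interior points of the cell, place one needle $w_\theta$ of each scheme, with $k(\theta)=1/(\beta_l\ell)$. These needles have length $o(1/j)$, because $\theta k(\theta)\to0$. Let $w^j$ be the sum of all needles, and put $u_j=u+\omega^j+w^j$.

By Lemma 5, on each cell $\omega^j+w^j$ has $L^1$ norm $O(1/j)$ and integral $o(1/j)$. We estimate $x_j(t)-x(t)=k*(\omega^j+w^j)(t)$.

The cells ending before $t-1/j$ contribute at most $O(1/j)k(1/j)+o(1)K(b-a)=o(1)$. This follows by summing the oscillations and the minima of $k(t-\cdot)$ over these cells. Only boundedly many cells remain. On them, $\omega^j$ contributes $o(1)$, and so does each needle at distance at least $c/j$ from $t$. For small $c>0$, at most one needle $w$ is closer.

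Thus $x_j(t)=x(t)+(k*w)(t)+o(1)$ uniformly, where $w=0$ if there is no such needle. It follows that $x_j$ is bounded and that $\|x_j-x\|_1\le o(1)+CK(C/j)\to0$. The norms $\|u_j\|_1$ are bounded too.

By Lemma 5 and compactness, a needle placed at $\tau$ contributes $\beta_l\ell\,(c_l(\tau,x(\tau))+o(1))$ to $\int L^\infty(t,x_j,w^j)\,dt$, uniformly in $\tau$. By (A2), for every $\eta>0$,
$$
|L(t,x_j,u_j)-L(t,x_j,u+\omega^j)-L^\infty(t,x_j,w^j)|\le\eta|w^j|+C_\eta1_{\{w^j\ne0\}}.
$$
The set $\{w^j\ne0\}$ has measure $o(1)$, and $\omega^j$ takes its values with asymptotic frequencies $\vartheta_i$. Therefore $J[x_j,u_j]\to\int_a^b\phi(t,x,u)\,dt$. ∎

Ordinary Riemannian length is lower semicontinuous for every metric. Its distributed-order analogue behaves very differently.

**Corollary 2.** *Assume (D1) and (D2). Let $\|\cdot\|_y$ be norms on $\mathbb R^n$ such that $L=-\|u\|_x$ satisfies (A1). Suppose that $\int_a^b\|{}^C\mathbb D^\mu_{a^+}x\|_x\,dt$ is lower semicontinuous along the sequences of Theorem 4. Then $\|\cdot\|_y$ does not depend on $y$.*

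**Proof.** Every pair $(y,u)$ occurs on an admissible pair whose control is locally constant there. Since $\overline L-L\ge0$ is lower semicontinuous, Theorem 4 gives $\overline L=L$. So some $p\in P(t,y)$ has $p\cdot(z-y)=\|z-y\|_y$, and hence $S_t(y,z)\le-\|z-y\|_y$.

On the other hand, (4) gives, as $s\downarrow0$,
$$
(1+s)S_t(y,z)\ge S_t(y,z+s(z-y))\ge S_t(y,z)-s\|z-y\|_z+o(s).
$$
Thus $\|z-y\|_y\le-S_t(y,z)\le\|z-y\|_z$, and equality holds by symmetry. By (4) again,
$$
s\|\xi\|_y\le\|y'-y\|_y+\|y-y'+s\xi\|_{y'}.
$$
Divide by $s$ and let $s\to\infty$. ∎

## 4. An Illustrative Example

We return to the example of [7], remove the upper bound on the control, and let its unit price depend on the state:
$$
\int_1^5\big(1-c(x)u\big)x\,dt\longrightarrow\max,\qquad{}^C\mathbb D^\mu_{1^+}x=ux,\qquad u\ge0,\qquad x(1)=x_a>0.
$$
Here $\mu(d\alpha)=\frac\alpha3d\alpha$, and $c$ is positive and of class $C^1$. We ask when it is optimal never to invest, that is, to take $u^*=0$.

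For this control, $x^*=x_a$ and $\lambda(t)=K(5-t)$. Every trajectory satisfies $x\ge x_a$, and Fubini's theorem gives
$$
J[x,u]-J^*=\int_1^5\big(K(5-t)-c(x)\big)ux\,dt. \tag{16}
$$
Pontryagin's condition (6) reads $K(4)\le c(x_a)$. When this inequality is strict, (16) shows that $u^*$ beats every control whose trajectory stays uniformly close to $x_a$.

Now suppose that $u^*$ is stationary. By (7), $\phi(z)=S_t(x_a,z)$ is finite for $z>x_a$. An arc from $z$ to $z'>z$ has reward $-\int_z^{z'}c$, so (4) gives
$$
\frac{z'-x_a}{z-x_a}\,\phi(z)\ge\phi(z')\ge\phi(z)-\int_z^{z'}c.
$$
Letting $z'\downarrow z$, we find $\phi(z)\ge-c(z)(z-x_a)$. Condition (7) therefore requires
$$
K(4)\le\inf_{z\ge x_a}c(z).
$$
By (16), this inequality is also sufficient for global optimality. The state condition thus gives the exact threshold, which Pontryagin's condition misses whenever the price is lower at some larger state.

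## 5. Conclusions

When the orders accumulate at one without an atom, a distributed-order system obeys a maximum principle that fails for every single order. For free-endpoint problems of linear growth, the adjoint variable must satisfy a global maximality condition in the state as well as in the control. Under (D2) and (A3), these two conditions are exactly the first-order information carried by needle-like variations of any height with bounded states.

Necessity was proved without (D2) and (A3). We have not proved completeness without them, nor for variations whose states are unbounded. Terminal constraints, and relaxed trajectories whose derivatives are singular measures, also remain to be studied.
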